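# How Many Bits Is a Parameter Worth? Scaling Laws for SGD with Learned Rounding Formats

Claude

*Autonomous unpublished manuscript*

## Abstract

In Gaussian random-feature regression with power-law exponents $1<b<a$, one-pass SGD with stochastic rounding keeps its compute exponent only if the precision grows logarithmically with the width $M$. We determine how much of this precision can be saved by transforming the features before rounding them.

Consider linear transforms that depend polynomially on $P\le M^2$ parameters, chosen before training with full knowledge of the data distribution. We prove upper and lower bounds on the best loss of SGD that match up to powers of $\log M$. They show that $P$ parameters are worth $\frac{a-1}{2}\log_2(1+P/M)$ bits in each of the forward and backward products. The optimum is attained by storing at most $P/M$ raw feature vectors and rounding only the component outside their span.

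In particular, Hadamard, butterfly and Kronecker transforms improve no exponent. With $P=M^{1+\gamma}$, and the transform not charged as compute, a fixed precision can keep the exact-arithmetic exponent if and only if $\gamma\ge\max\{\frac12,\frac{b-1}{a-1}\}$. The threshold $\frac{b-1}{a-1}$ is also sharp for arbitrary unbiased, fixed-length vector quantization of the per-sample gradients with a $P$-parameter codebook, even one that adapts during training.

## 1 Introduction

Low-precision training and inference often round a transformed activation in place of the activation itself. Common choices are Hadamard rotations (Ashkboos et al., 2024; Tseng et al., 2025), learned Kronecker products (Sun et al., 2024), and a low-rank component kept in higher precision (Saxena et al., 2024; Li et al., 2025). All of them spend parameters or arithmetic in order to save bits.

In a parallel line of work, scaling laws for SGD have been derived in random-feature regression with power-law spectra (Lin et al., 2024; Paquette et al., 2024). Wang & Mahoney (2026) add entrywise stochastic rounding (SR) to the forward and backward products of this model. At compute $f$, averaged SGD in exact arithmetic has loss of order $f^{-(b-1)/(a+1)}$. They show that keeping this rate requires, to leading order,

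$$p_{\rm bw}\ge\tfrac{b-1}{2}\log_2M,\qquad p_{\rm fw}+p_{\rm bw}\ge\tfrac{a-1}{2}\log_2M \tag{1}$$

mantissa bits, and that a fixed precision lowers the exponent to $(b-1)/(2a)$.

These counts depend on the basis. Entrywise rounding spreads the variance of the strongest modes over the weakest ones. Rounding in the eigenbasis avoids this, but that basis takes order $M^2$ parameters, as many as a dense layer. This leaves the following question:

*How far can the bit counts (1) be lowered by a format with $P$ learned parameters?*

Our contributions are as follows.

- **A scaling law in the number of format parameters** (§3). We determine the best loss over all $P$-parameter linear transforms and all SGD schedules of §2, up to powers of $\log M$. The parameters enter only by replacing $4^{-p}$ with $4^{-p}(1+P/M)^{1-a}$.
- **A lower bound for arbitrary codebooks** (§3). The backward requirement persists for every unbiased fixed-length quantizer of per-sample gradients with a $P$-parameter codebook. The encoder may know the covariance, the target and the current iterate.
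- **How many bits and how many parameters are needed** (§4). Transforms with $M^{1+o(1)}$ parameters cannot improve either constant in (1). The joint requirement disappears at $P=M^{3/2}$, whatever the values of $a$ and $b$. The backward requirement disappears at $P=M^{1+(b-1)/(a-1)}$.

All results concern the rounded algorithm itself, and none assumes that the feedback of rounding noise is small. Appendix A discusses related work, and Appendices B and C contain the proofs.

## 2 Model, rounding formats, and rounded SGD

**Data, target, and random features.** Fix $1<b<a$ and $\sigma>0$, and let $d\ge2M$. The input is $x\sim N(0,\Sigma)$ with $\Sigma=\mathrm{diag}(\lambda_j)_{j\le d}$, and the target is $\theta_*\sim N(0,\mathrm{diag}(\vartheta_j))$, where

$$\lambda_j\asymp j^{-a},\qquad \lambda_j\vartheta_j\asymp j^{-b}.$$

The label $y$ is $x^\top\theta_*$ plus $N(0,\sigma^2)$ noise. The features are $z=Sx$, where $S\in\mathbb R^{M\times d}$ has i.i.d. $N(0,1/M)$ entries. These sources of randomness are independent.

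Write $G=S\Sigma S^\top=\sum_jg_j\phi_j\phi_j^\top$ with $g_1\ge\dots\ge g_M$. The excess risk is

$$\mathcal E(v)=\tfrac12\|S^\top v-\theta_*\|_\Sigma^2=\mathcal E(v_*)+\tfrac12\|v-v_*\|_G^2,$$

where $v_*$ is its minimizer.

**SGD and its schedules.** Starting from $v_0=0$, step $t<T$ draws $B_t$ fresh samples, forms a rounded gradient $\hat g_{t,i}$ from each, and sets

$$v_{t+1}=v_t-\frac{\eta_t}{B_t}\sum_{i\le B_t}\hat g_{t,i},\qquad v_{\rm out}=\sum_{t=0}^T\omega_tv_t .$$

A *schedule* consists of the batch sizes, step sizes $0\le\eta_t\le1/g_1$, and weights $\omega_t\ge0$ that sum to one. It is chosen before training and may depend on $(S,\theta_*)$. This covers the last iterate, averages, warmups and cooldowns.

Put $N=\sum_tB_t$ and $f=NM$. The *risk* $\mathcal R$ of a run is the expectation of $\mathcal E(v_{\rm out})$ over the training samples and the rounding decisions.

**Stochastic rounding.** The grid with $p$ mantissa bits consists of $0$ and the numbers $\pm2^e(1+j2^{-p})$ with $e\in\mathbb Z$ and $0\le j<2^p$. The map $Q_p$ sends a number $u$ to one of its two neighbors $u_-,u_+$, with mean $u$. Its variance is $\nu_p(u)=(u-u_-)(u_+-u)$. We allow $p=\infty$, meaning no rounding.

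**Families with $P$ parameters.** Fix a constant $\Delta\ge1$, let $0\le P\le M^2$, and put

$$r=1+P/M .$$

A *$P$-parameter family* of matrices is indexed by a vector $w\in\mathbb R^P$ and by a label from a set of size at most $M^{\Delta(P+M)}$. For each label, the entries are polynomials in $w$ of degree at most $M^\Delta$. The family is fixed before $(S,\theta_*)$ is drawn, but its members may be selected afterwards.

The parameters have unlimited size and precision. The label can hold permutations, signs or a wiring diagram. For example, the matrices computed by linear circuits with $P$ weighted wires form such a family, for a suitable absolute constant $\Delta$.

**Transform formats.** Take a $P$-parameter family of matrices with $M$ columns and at most $2M$ rows. A *transform format* consists of:

- a member $A$ of rank $M$;
- any left inverse $L$ of $A$;
- any set $E$ of at most $M/16$ rows, which are kept exact.

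The rounded copy of $z$ is $L\,Q(Az)$, where $Q$ applies $Q_p$ independently to the coordinates outside $E$. Neither $L$ nor $E$ counts toward $P$.

Each sample has two independently rounded copies, with at most $p_{\rm fw}$ and $p_{\rm bw}$ mantissa bits, and

$$\hat g=z^{\rm bw}\big((z^{\rm fw})^\top v_t-y\big).$$

The formats may differ between copies and between steps. Like the schedule, they are chosen before training with knowledge of $(S,\theta_*)$. The choice $A=L=I$, $E=\emptyset$ is the algorithm of Wang & Mahoney (2026).

**Codebook formats.** Take a $P$-parameter family of $M\times2^{pM}$ matrices, whose columns are the codewords. Here $p$ counts all bits per feature.

Before each batch is drawn, a member is selected as an arbitrary function of $(S,\theta_*)$ and the past. Each $\hat g$ is a real multiple of one of its codewords. It may be chosen by any randomized rule that has finite second moments and satisfies

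$$\mathbb E[\hat g\mid\text{past},x,y]=z(z^\top v_t-y).$$

Given the past, the gradients of a batch are i.i.d. This class allows correlated rounding, block scales and finite lattice codes.

**Deflation.** Draw $n\le\min\{P/M,M/16\}$ unlabeled feature vectors before training, and let $U\in\mathbb R^{M\times n}$ be an orthonormal basis of their span. The *deflated* copy of $z$ is

$$UU^\top z+Q_p(z-UU^\top z). \tag{2}$$

This is a transform format with $nM$ parameters. The matrix $A$ stacks $U^\top$ on $I-UU^\top$, the first $n$ rows are exact, and $L=[U,\ I]$.

## 3 From format parameters to scaling laws

Throughout, $M\to\infty$. Constants depend only on the fixed quantities of §2. Every $o(1)$ is uniform in $N$, $P$, the precisions and the family.

**The scaling law for transforms.** Define the effective rounding variances

$$\varepsilon_{\rm fw}=4^{-p_{\rm fw}}r^{1-a},\qquad \varepsilon_{\rm bw}=4^{-p_{\rm bw}}r^{1-a},$$

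and the effective dimension

$$k_*=\min\Big\{M,\ \ N^{1/a},\ \ \Big(\frac f{\varepsilon_{\rm bw}}\Big)^{\frac1{a+b}},\ \ \Big(\frac f{\varepsilon_{\rm fw}\varepsilon_{\rm bw}}\Big)^{\frac1{2a}}\Big\}. \tag{3}$$

An entry with zero denominator is infinite.

**Theorem 1 (scaling law with format parameters).**

*(i) For every $P$-parameter family, with probability $1-o(1)$ over $(S,\theta_*)$, every schedule and every choice of transform formats has*

$$\mathcal R\ge c\,(k_*\log^2M)^{1-b}.$$

*(ii) Deflation, with batch size one, a suitable constant step size and the uniform average, has*

$$\mathcal R\le k_*^{1-b}(\log M)^C$$

*with probability $1-o(1)$ over $(S,\theta_*)$ and the stored features.*

We prove Theorem 1 in Appendix B. The four entries of (3) are the limits set by the width, the training time, the backward noise, and the feedback between the two copies. The parameter count appears only through $r^{1-a}$, which is the order of the feature variance beyond the first $r$ modes. Up to logarithmic factors, no use of $P$ parameters does better than removing the first $r$ modes.

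**Beyond transforms.** An unrestricted encoder can steer its errors into directions that matter less. It is still limited by the codewords it can send.

**Theorem 2 (arbitrary codebooks).** *Let $\varepsilon=4^{-p}r^{1-a}$ and*

$$k_{\rm c}=\min\Big\{M,\ \ N^{1/a},\ \ \Big(\frac{NM^a}{\varepsilon}\Big)^{\frac1{2a+b-1}}\Big\}.$$

*(i) For every $P$-parameter family, with probability $1-o(1)$ over $(S,\theta_*)$, every schedule and every codebook format has*

$$\mathcal R\ge c\,(k_{\rm c}\log^3M)^{1-b}.$$

*(ii) For integer $p\ge2$, a codebook version of deflation, with an exact forward product, satisfies the bound of Theorem 1(ii) with $\varepsilon_{\rm bw}=\varepsilon$ and $\varepsilon_{\rm fw}=0$.*

At the compute-optimal horizon $N=M^a$, the two parts give the same threshold. Up to logarithmic factors, risk $M^{1-b}$ is attainable exactly when $\varepsilon\le M^{1-b}$. We do not claim that the two parts match for every $(M,N,\varepsilon)$.

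**The mechanism.** Both lower bounds rest on one inequality. Write $\Pi_U$ for the orthogonal projector onto a subspace $U$, and $\lambda_j(K)$ for the $j$-th largest eigenvalue of $K$.

**Lemma 3 (from spans to spectral tails).** *Let $K=\sum_i\alpha_ic_ic_i^\top$ be a finite sum with $\alpha_i\ge0$, of rank at least $n$. Let $X\succeq0$ and $t\ge0$. Suppose that $\operatorname{tr}(X\Pi_U)\ge tn$ whenever $U$ is spanned by $n$ linearly independent $c_i$. Then*

$$\operatorname{tr}(XK)\ge t\sum_{j\ge n}\lambda_j(K).$$

For a codebook, $K$ is the second moment of the rounded gradient and $X$ projects onto the weak modes. Unbiasedness forces $K\succeq\sigma^2G$.

The encoder controls the exponentially many weights $\alpha_i$, but the hypothesis of the lemma involves only spans of $n$ codewords. Once $n$ is a large multiple of $r\log M$, the parameters are too few to keep any such span away from the weak modes. The hypothesis then holds with $t\asymp4^{-p}$, so the weak modes receive noise of order at least $4^{-p}\sum_{j\ge n}g_j$.

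For a transform, we apply the lemma to the rows of $A$, with $X=G$.

## 4 How many bits and how many parameters

Let $P=\lfloor M^{1+\gamma}\rfloor$ with $0\le\gamma\le1$. Let $p_{\rm fw}=\alpha_{\rm fw}\log_2M+O(1)$ and $p_{\rm bw}=\alpha_{\rm bw}\log_2M+O(1)$.

The *compute exponent* is the largest $e$ for which some family, schedule and width $M=f^{\xi+o(1)}$, $0<\xi\le1$, give $\mathcal R\le f^{-e+o(1)}$ with probability tending to one. Charging each product for its bit width does not change this exponent.

**Corollary 4 (compute exponent).** *Put $\beta_{\rm fw}=2\alpha_{\rm fw}+\gamma(a-1)$ and $\beta_{\rm bw}=2\alpha_{\rm bw}+\gamma(a-1)$.*

*(i) For transform formats, the compute exponent is*

$$\frac{b-1}{a+\mu},\qquad \mu=\max\Big\{1,\ \frac b{1+\beta_{\rm bw}},\ \frac a{1+\beta_{\rm fw}+\beta_{\rm bw}}\Big\}.$$

*(ii) For codebook formats with $p=p_{\rm bw}\ge2$, the compute exponent equals $\frac{b-1}{a+1}$ if $\beta_{\rm bw}\ge b-1$. Otherwise it is strictly smaller.*

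We prove Corollary 4 in Appendix C. Table 1 lists the conditions for $\mu=1$.

**Table 1.** Bits needed by the best transform format to keep the exact-arithmetic exponent, in units of $\log_2M$. Both rows must hold. A negative entry imposes no requirement.

| requirement | no transform | $P=M^{1+\gamma}$ | vanishes at |
|---|---|---|---|
| $p_{\rm bw}$ | $\frac{b-1}2$ | $\frac{b-1-\gamma(a-1)}2$ | $P=M^{1+(b-1)/(a-1)}$ |
| $p_{\rm fw}+p_{\rm bw}$ | $\frac{a-1}2$ | $\frac{(a-1)(1-2\gamma)}2$ | $P=M^{3/2}$ |

**Rules for choosing a format in this model.**

- *Transforms with few parameters do not change the law.* Randomized Hadamard transforms, diagonal scalings, butterflies of polylogarithmic depth, and Kronecker products of two $\sqrt M\times\sqrt M$ factors all have $r\le(\log M)^C$. In (3) they are worth $O(\log\log M)$ bits.
- *Each doubling of $r$ is worth $\frac{a-1}2$ bits per copy.* Deflation achieves this rate without optimizing anything.
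- *Fixed precision needs polynomially more than $M$ parameters.* At $(a,b)=(2,\frac32)$, the fixed-precision exponent is $\frac18$ for $P=M$, $\frac3{20}$ for $P=M^{5/4}$, and the exact-arithmetic value $\frac16$ for $P\ge M^{3/2}$.
- *Vector quantization does not lower the backward requirement.* The first row of Table 1 is unchanged for codebook formats.

## 5 Conclusion and limitations

The logarithmic bit counts for SGD with stochastic rounding survive every transform format with a nearly linear number of parameters. Larger transforms lower them at a fixed exchange rate, which a low-rank component built from raw features attains.

The compute $f$ does not include the cost of applying the format. The lower bounds remain valid if that cost is charged, but the upper bounds are statements about precision, not about running time. Deflation costs $O(P+M)$ operations per sample. This is small only when compared with a layer that has many outputs, a setting we have not analyzed.

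The lower bounds use the uniformly random eigenbasis of $G$. Features with axis-aligned outliers can gain more from cheap transforms. We do not cover biased rounding, error feedback, momentum, preconditioning, or joint coding of several samples. Transform formats, unlike codebook formats, may not depend on the training samples.

## A Related work and notation

**Scaling laws with precision.** Wang & Mahoney (2026) is the closest work. We take from it the two-copy model and the observation that forward and backward noise amplify each other on the weak modes. At $P=0$, Theorem 1 returns their exponents $(b-1)/(a+b)$ and $(b-1)/(2a)$ and the counts (1). What is new here is the optimization over formats and its dependence on $P$. Zhang et al. (2026) derive scaling laws under prescribed additive or multiplicative error covariances. We instead bound the error covariances that a format of a given size can produce.

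**Transforms and codebooks.** The advantage of the eigenbasis is classical (Huang & Schultheiss, 1963). Jokar (2026) surveys transforms for language models. Liberty et al. (2026) compare the best and worst rotations for product quantization, without a limit on their complexity. Harbuzova et al. (2026) show that a universal codebook loses at most $0.11$ bit when the source is isotropic and the distortion metric is unknown to the decoder. In our setting the source is also anisotropic, and the loss is of order $\log M$ bits. Safaryan et al. (2022) prove worst-case variance bounds of order $4^{-p}$ for unbiased compression.

**Tools.** A high-precision low-rank component is not our idea (Saxena et al., 2024; Li et al., 2025), and we build it with the range finder of Halko et al. (2011). Our claim is its optimality. Lemma 3 is a volume-sampling calculation in the manner of Deshpande et al. (2006) and Dereziński et al. (2020). Lower bounds by counting sign patterns go back to Warren (1968). The identity in Lemma 7 is the normalization of the distribution studied by Chikuse (1990).

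**Notation.** Put $\ell=\log M$, the natural logarithm. Let $\Pi_{>k}$ and $\Pi_{(k,2k]}$ project onto the modes $\phi_j$ with $j>k$ and with $k<j\le2k$, respectively. The law of $S$ is invariant under rotations of $\mathbb R^M$, so both ranges are uniformly distributed subspaces. We often use $\Pr(\chi^2_m\le m/2)\le e^{-m/16}$. All statements are for sufficiently large $M$.

## B Proofs for Section 3

### B.1 The spectrum and the target

**Lemma 5.** *Each of the following holds with probability $1-o(1)$.*

*(a) $g_j\asymp j^{-a}$ for all $j\le M$.*

*(b) For all $\ell\le k\le M$,*

$$\mathcal E(v_*)+\tfrac12\|\Pi_{>k}v_*\|_G^2\ge c_1k^{1-b}.$$

*(c) For a given $1\le k\le M/2$, some $u$ satisfies $\mathcal E(u)\le\ell k^{1-b}$ and $\|u\|^2\le\ell k^{a-b+1}$. Moreover, $\mathcal E(0)\le\ell$.*

Estimates of this kind are standard (Lin et al., 2024); we include the short proof.

*Proof.* (a) The singular values of a standard Gaussian $M\times n$ matrix lie between $|\sqrt M-\sqrt n|-t$ and $\sqrt M+\sqrt n+t$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001). Hence, with probability $1-o(1)$:

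- the first $\lfloor M/2\rfloor$ columns of $S$ have smallest singular value at least $c$;
- the first $2M$ columns have $M$-th singular value at least $c$;
- for every $i\ge1$, the first $\min(d,2^iM)$ columns have squared norm at most $C2^i$.

The first two facts give $g_j\ge cj^{-a}$ for $j\le M/2$ and for $j>M/2$, respectively. Writing $s_m$ for the columns of $S$, the third gives

$$g_j\le\Big\|\sum_{m\ge j}\lambda_ms_ms_m^\top\Big\|\le Cj^{-a}+C\sum_{i\ge1}2^i(2^iM)^{-a}\le Cj^{-a}. \tag{4}$$

(b) The left side is the minimum of $\mathcal E$ over the span of $\phi_1,\dots,\phi_k$. This is half the squared distance from $\Sigma^{1/2}\theta_*$ to a $k$-dimensional subspace determined by $S$. Project onto the first $2k$ coordinates, where $\Sigma^{1/2}\theta_*$ has covariance at least $ck^{-b}I$. The squared distance therefore stochastically dominates $ck^{-b}\chi_k^2$. Sum the failure probabilities over $k\ge\ell$.

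(c) Let $u$ be the least-norm solution of $s_j^\top u=\theta_{*,j}$ for $j\le k$. On the event of (a), using (4),

$$\|u\|^2\le C\sum_{j\le k}\theta_{*,j}^2,\qquad \mathcal E(u)\le Ck^{-a}\|u\|^2+\sum_{j>k}\lambda_j\theta_{*,j}^2 .$$

Their expectations over $\theta_*$ are at most $Ck^{a-b+1}$ and $Ck^{1-b}$, and $\mathbb E\,\mathcal E(0)\le C$. Apply Markov's inequality. ∎

From now on we work on these events.

### B.2 Three geometric lemmas

**Proof of Lemma 3.** Let $Z$ have columns $\sqrt{\alpha_i}\,c_i$. For a set $J$ of $n$ columns, put $V_J=\det(Z_J^\top Z_J)$ and let $\Pi_J$ project onto their span. Let $e_n$ denote the $n$-th elementary symmetric function of the eigenvalues. Summing principal minors gives $\sum_JV_J=e_n(K)$.

For a unit vector $x$, the matrix determinant lemma gives

$$V_J\|\Pi_Jx\|^2=V_J-\det\big(Z_J^\top(I-xx^\top)Z_J\big).$$

Put $u=K^{1/2}x$. The matrix $Z^\top(I-xx^\top)Z$ has the same nonzero eigenvalues as $K-uu^\top$. Sum over $J$ and expand in an eigenbasis of $K$:

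$$\sum_JV_J\|\Pi_Jx\|^2=e_n(K)-e_n(K-uu^\top)=\sum_ju_j^2\,e_{n-1}\big((\lambda_m(K))_{m\ne j}\big)\le e_{n-1}(K)\,x^\top Kx .$$

Summing over the spectral decomposition of $X$ and using the hypothesis, we get

$$tn\,e_n(K)\le e_{n-1}(K)\operatorname{tr}(XK).$$

Finally,

$$n\,e_n(K)=\sum_{|J|=n-1}\ \prod_{m\in J}\lambda_m(K)\sum_{j\notin J}\lambda_j(K)\ \ge\ e_{n-1}(K)\sum_{j\ge n}\lambda_j(K),$$

and $e_{n-1}(K)>0$. ∎

**Lemma 6 (nets).** *Fix $C_1\ge1$. Let $\mathcal Y$ be a set of $M\times M$ matrices of norm at most one that is a union of at most $M^{C_1rM}$ pieces. Suppose that on each piece the entries are ratios of polynomials of degree at most $M^{C_1}$ in at most $P+2M$ real variables. The variables may range over any set on which the denominators do not vanish. Then $\mathcal Y$ contains an $M^{-C_1}$-net, in operator norm, of size at most $e^{CrM\ell}$, where $C$ depends only on $C_1$.*

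*Proof.* We use Warren's theorem in the following form (Warren, 1968; Alon, 1995): $m\ge q$ real polynomials of degree at most $D$ in $q$ variables realize at most $(8eDm/q)^q$ sign vectors in $\{-,0,+\}^m$.

Put $\delta=M^{-C_1-1}$. For each entry $F/H$ of a piece, list the polynomials $H$ and $F-sH$ for $s\in\delta\mathbb Z\cap[-2,2]$. The list has between $P+2M$ and $M^C$ members, so it realizes at most $M^{CrM}$ sign vectors. Two matrices with the same sign vector differ by at most $\delta$ in each entry, and hence by at most $M\delta$ in norm. Keep one matrix for each piece and each sign vector that it realizes. ∎

**Lemma 7 (a fixed subspace meets the weak modes).** *For a fixed $n$-dimensional subspace $U$ and $0<t\le1$,*

$$\Pr\big(\operatorname{tr}(\Pi_{>k}\Pi_U)\le tn\big)\le(2^Mt^{M-k})^{n/2}.$$

*Proof.* By invariance, we may fix $\Pi_{>k}$ and take $U$ uniformly distributed. Let $Z$ be a standard Gaussian $M\times n$ matrix, with polar decomposition $Z=OW^{1/2}$. Then $O$ is a uniformly random orthonormal frame, independent of $W=Z^\top Z$. Let $U$ be its range.

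Put $X=\Pi_{>k}+t(I-\Pi_{>k})$. We evaluate $\mathbb E\exp(-\frac12\operatorname{tr}Z^\top(X-I)Z)$ in two ways. Integrating column by column gives $(\det X)^{-n/2}$. Conditioning on $O$ and using the Laplace transform of the Wishart matrix $W$ gives $\mathbb E\det(O^\top XO)^{-M/2}$. Thus

$$\mathbb E\det(O^\top XO)^{-M/2}=t^{-kn/2}.$$

On the event in question, $\operatorname{tr}(O^\top XO)\le2tn$, so $\det(O^\top XO)\le(2t)^n$. Markov's inequality finishes the proof. ∎

### B.3 The noise that no format can avoid

Put $n_0=\lceil C_0r\ell\rceil$, with $C_0$ a sufficiently large constant.

**Proposition 8 (codebooks).** *Suppose that $4^p\le M^a$, $k\le M/\ell$ and $n_0\le M/2$. With probability $1-o(1)$, the following holds for every codebook $(c_i)$ in the family. If $K=\sum_i\alpha_ic_ic_i^\top\succeq\sigma^2G$ with $\alpha_i\ge0$, then*

$$\operatorname{tr}(\Pi_{>k}K)\ge c\,4^{-p}n_0^{1-a}.$$

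*Proof.* Take $t=c_04^{-p}$ with $c_0<1$. The hypotheses give $t^{-k}\le c_0^{-M/2}e^{aM}$. For small $c_0$, the bound of Lemma 7 with $n=n_0$ is therefore at most

$$\big(2e^a\sqrt{c_0}\,4^{-p}\big)^{Mn_0/2}\le2^{-(p+1)Mn_0}.$$

There are at most $2^{pMn_0}$ sets of $n_0$ codeword indices. Fix one, and let $Z(w)$ be the matrix of these codewords. When they are independent, the projector onto their span is $Z(Z^\top Z)^{-1}Z^\top$. Its entries are rational in $w$, of degree at most $M^{\Delta+1}$. By Lemma 6, these projectors have a $t/(2M)$-net of size $e^{CrM\ell}$, with $C$ independent of $C_0$.

The union bound over all index sets and all net points is at most $2^{-Mn_0}e^{CrM\ell}=o(1)$. Outside this event, every span $U$ of $n_0$ independent codewords from one codebook satisfies

$$\operatorname{tr}(\Pi_{>k}\Pi_U)\ge tn_0/2.$$

Now apply Lemma 3, using $\sum_{j\ge n_0}\lambda_j(K)\ge\sigma^2\sum_{j\ge n_0}g_j\ge cn_0^{1-a}$. ∎

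For a transform format, let $A_i^\top$ be the rows of $A$ and $L_i$ the columns of $L$. Zero rows contribute nothing and are omitted. Define the *noise matrix*

$$D=\sum_{i\notin E}d_iL_iL_i^\top,\qquad d_i=A_i^\top GA_i .$$

**Proposition 9 (transforms).** *Suppose that $n_0\le k\le M/8$, and put $\iota=c_2n_0^{1-a}/M$ for a small constant $c_2$. With probability $1-o(1)$, every transform format from the family satisfies:*

*(a) $D\succeq\frac\iota2\Pi_V$ for some subspace $V$ of codimension at most $3M/16$;*

*(b) $\operatorname{tr}(\Pi_{(k,2k]}D)\ge c\iota k$.*

*Proof.* *Step 1: the rows cannot avoid the strong modes.* Let $n=\lfloor M/16\rfloor$. For a fixed $n$-dimensional subspace $U$,

$$\operatorname{tr}(G\Pi_U)\ge cn_0^{-a}\sum_{j\le n_0}\|\Pi_Us_j\|^2,$$

and the sum is distributed as $\chi^2_{nn_0}/M$. Thus, except with probability $e^{-nn_0/16}$,

$$\operatorname{tr}(G\Pi_U)\ge c\,n\,n_0^{1-a}/M. \tag{5}$$

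There are at most $4^M$ sets of row indices. By Lemma 6, the projectors onto spans of $n$ independent rows of a member have an $M^{-a-1}$-net of size $e^{CrM\ell}$. For large $C_0$, a union bound and $\operatorname{tr}G\le C$ give (5), with a smaller $c$, for all these spans.

The matrix $K=\sum_iA_iA_i^\top/d_i$ has rank $M$ and satisfies $\operatorname{tr}(GK)\le2M$. Lemma 3 with $X=G$ yields

$$n\lambda_{2n}(K)\le\sum_{j\ge n}\lambda_j(K)\le CM^2n_0^{a-1}.$$

For small $c_2$, at most $M/8$ eigenvalues of $K$ therefore exceed $1/\iota$.

*Step 2: no left inverse removes the noise.* Let $\Pi$ project onto the common kernel of the exact rows, and put

$$Y=\Pi\,(I+\iota\,\Pi K\Pi)^{-1}.$$

The two factors commute, so $0\preceq Y\preceq I$. The rank of $\Pi$ is at least $15M/16$. By Step 1 and interlacing, $Y$ has at least $13M/16$ eigenvalues of size at least $\frac12$.

Fix $x\in\mathbb R^M$ and let $u=Yx$. The exact rows annihilate $u$, and $LA=I$. Hence, by Cauchy–Schwarz,

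$$(x^\top u)^2=\Big(\sum_{i\notin E}(L_i^\top x)(A_i^\top u)\Big)^2\le(x^\top Dx)(u^\top Ku).$$

Also,

$$\iota\,u^\top Ku\le u^\top(I+\iota\Pi K\Pi)u=x^\top u.$$

Together these give $D\succeq\iota Y$, which proves (a).

*Step 3: the noise cannot avoid a band of modes.* Treat the numbers $\iota/d_i$ as at most $2M$ free nonnegative variables. Once a maximal independent set of exact rows is specified, $Y$ is rational in $w$ and these variables, of degree at most $M^C$.

Let $\mathcal Y$ be the set of all matrices obtained in this way that have at least $13M/16$ eigenvalues of size at least $\frac12$. This set does not depend on $S$. By Lemma 6, it has a $1/M$-net of size $e^{CrM\ell}$.

The range of $\Pi_{(k,2k]}$ is distributed as the column span of a standard Gaussian $M\times k$ matrix $Z$. With probability $1-o(1)$ we have $\|Z\|^2\le9M$, so that the projector dominates $ZZ^\top/(9M)$.

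For a fixed $Y\in\mathcal Y$, the variable $\operatorname{tr}(Z^\top YZ)$ stochastically dominates $\frac12\chi^2_{k\lceil13M/16\rceil}$. It is therefore at least $Mk/5$, except with probability $e^{-cMk}$. Since $k\ge C_0r\ell$, a union bound over the net gives $\operatorname{tr}(\Pi_{(k,2k]}Y)\ge ck$ for all $Y\in\mathcal Y$. With Step 2, this proves (b). ∎

The next lemma connects the noise matrix to the floating-point grid.

**Lemma 10 (rounding variance).** *For centered jointly Gaussian $u,u'$,*

$$\mathbb E\,\nu_p(u)\ge c\,4^{-p}\,\mathbb Eu^2,\qquad \mathbb E[\nu_p(u)\nu_{p'}(u')]\ge c\,4^{-p-p'}\,\mathbb Eu^2\,\mathbb Eu'^2 .$$

*Proof.* We may assume that the precisions are finite and the variances positive. Consider a grid cell on the positive axis. The preceding cell is at least half as long and has larger Gaussian density throughout. So the two end portions of relative length $1/25$ have total probability at most $4/25$ times that of the preceding cell.

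Summing over cells of both signs, $u$ lies in an end portion with probability at most $0.16$. Also, $\Pr(u^2\le\mathbb Eu^2/100)\le0.08$. The cell containing $u$ has length at least $2^{-p-1}|u|$. Therefore $\nu_p(u)\ge c4^{-p}\mathbb Eu^2$ with probability at least $\frac34$. The corresponding events for $u$ and $u'$ hold together with probability at least $\frac12$. ∎

### B.4 The lower bounds

**A risk identity.** Let $\Gamma_t=\mathbb E\operatorname{Cov}(\hat g_{t,1}\mid\text{past})$ and $h_t=\eta_t^2/B_t$. Define

$$\pi_{s,t}(g)=\prod_{s\le u<t}(1-\eta_ug),\qquad \Omega_t(g)=\sum_{s>t}\omega_s\pi_{t+1,s}(g),\qquad \rho(g)=\sum_s\omega_s\pi_{0,s}(g).$$

On $[0,g_1]$, these functions are nonincreasing and take values in $[0,1]$. Telescoping gives

$$1-\rho(g)=g\sum_t\eta_t\Omega_t(g).$$

Each batch gradient is $G(v_t-v_*)$ plus a martingale difference with second moment $\Gamma_t/B_t$. Unrolling the iteration therefore gives

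$$\operatorname{Cov}(v_t)=\sum_{s<t}h_s\,\pi_{s+1,t}(G)\,\Gamma_s\,\pi_{s+1,t}(G), \tag{6}$$

$$\mathcal R=\mathcal E(v_*)+\tfrac12\|\rho(G)v_*\|_G^2+\tfrac12\sum_th_t\operatorname{tr}\big(G\,\Omega_t(G)^2\,\Gamma_t\big). \tag{7}$$

Let $\tau_t=\sum_{s<t}\eta_s$. Given $k$, call step $t$ *late* if $\tau_t\ge1/(8g_k)$.

**Lemma 11 (what a small risk forces).** *If $\ell\le k\le M$ and $\mathcal R<\frac{c_1}4k^{1-b}$, then*

$$N\ge ck^a,\qquad \sum_{t\ \rm late}h_t\,\Omega_t(g_k)^2\ge c\,k^{2a}/N .$$

*Proof.* Suppose that $\rho(g_k)\ge\frac12$. Then $\rho(g_j)\ge\frac12$ for all $j>k$, and (7) together with Lemma 5(b) contradicts the hypothesis. Hence

$$\sum_t\eta_t\Omega_t(g_k)\ge\frac1{2g_k}.$$

The left side is at most $N/g_1$, which gives the first claim.

Each step size is at most $1/g_1\le1/(8g_k)$. So the steps that are not late have total size at most $1/(4g_k)$, and

$$\sum_{t\ \rm late}\eta_t\Omega_t(g_k)\ge\frac1{4g_k}.$$

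The second claim follows by Cauchy–Schwarz, since $\eta_t=\sqrt{h_tB_t}$ and $\sum_tB_t=N$. ∎

**Proof of Theorem 2(i).** Let $k=\lceil k_{\rm c}\ell^2\rceil$. If $k>M/\ell$, the bound $\mathcal R\ge\mathcal E(v_*)\ge c_1M^{1-b}$ suffices. Otherwise, suppose for a contradiction that $\mathcal R<\frac{c_1}4k^{1-b}$.

Lemma 11 excludes $k_{\rm c}=N^{1/a}$. Therefore $k_{\rm c}^{2a+b-1}=NM^a/\varepsilon$. Since $N\ge k_{\rm c}^a$ and $M\ge k_{\rm c}$, this gives

$$4^pr^{a-1}=1/\varepsilon\le M^{b-1}.$$

As $b<a$, the hypotheses of Proposition 8 hold.

Condition on the past. Put $K=\mathbb E[\hat g\hat g^\top\mid\text{past}]$ and $m=G(v_t-v_*)$. By unbiasedness, Jensen's inequality and the Gaussian fourth-moment formula,

$$K\succeq\mathbb E\big[zz^\top(z^\top v_t-y)^2\mid\text{past}\big]\succeq\sigma^2G+2mm^\top .$$

In particular, the conditional covariance $K-mm^\top$ is at least $K/2$. Moreover, $K$ is a nonnegative combination of the matrices $c_ic_i^\top$ from a single codebook. Proposition 8 thus gives

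$$\operatorname{tr}(\Pi_{>k}\Gamma_t)\ge c\,\varepsilon\,\ell^{1-a}\qquad\text{for every }t.$$

Since $G\Omega_t(G)^2\succeq g_M\Omega_t(g_k)^2\Pi_{>k}$, identity (7) and Lemma 11 yield

$$\mathcal R\,k^{b-1}\ge c\,\ell^{1-a}\,\frac{\varepsilon k^{2a+b-1}}{NM^a}\ge c\,\ell^{1-a+2(2a+b-1)}.$$

The right side tends to infinity, a contradiction. ∎

**Proof of Theorem 1(i).** Let $k=\lceil k_*\ell^2\rceil$. If $k>M/8$, the bound $\mathcal R\ge c_1M^{1-b}$ suffices. Otherwise, suppose that $\mathcal R<\frac{c_1}4k^{1-b}$.

By Lemma 11, $k_*$ equals the third or the fourth entry of (3). Since $f\ge k_*^{a+1}$, the third case gives $k_*^{b-1}\ge r^{a-1}$ and the fourth gives $k_*\ge r^2$. In both cases $k\ge r\ell^2\ge n_0$, so Proposition 9 applies.

*Step 1: the noise of one step.* Write $q_{\rm fw}=4^{-p_{\rm fw}}$ and $q_{\rm bw}=4^{-p_{\rm bw}}$. Let $D_{{\rm fw},t}$ and $D_{{\rm bw},t}$ be the noise matrices at step $t$.

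Keep only the variance caused by the backward rounding decisions, and then average over the label noise and the forward decisions. This gives

$$\Gamma_t\succeq\mathbb E\Big[\big(\sigma^2+v_t^\top\operatorname{Cov}(z^{\rm fw}\mid z)\,v_t\big)\operatorname{Cov}(z^{\rm bw}\mid z)\Big].$$

Each conditional covariance has the form $\sum_{i\notin E}\nu_p(A_i^\top z)L_iL_i^\top$, and $z$ is independent of $v_t$. Applying Lemma 10 term by term, we obtain

$$\Gamma_t\succeq c\,q_{\rm bw}F_tD_{{\rm bw},t},\qquad F_t:=\sigma^2+q_{\rm fw}\,\mathbb E[v_t^\top D_{{\rm fw},t}v_t]. \tag{8}$$

*Step 2: amplification.* Fix a late step $t$. Let $t_0$ be the largest index with $\tau_t-\tau_{t_0}\ge1/(8g_k)$. Then $\tau_t-\tau_{t_0}\le1/(4g_k)$.

For $t_0\le s<u\le t$, the matrix $H=\pi_{s+1,u}(G)$ therefore has at least $M-k$ eigenvalues of size at least $\frac34$. Let $V$ and $V'$ be the subspaces given by Proposition 9(a) for $D_{{\rm fw},u}$ and $D_{{\rm bw},s}$.

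The matrix $\Pi_VH\Pi_{V'}$ differs from $H$ by a matrix of rank at most $3M/8$. So it has at least $M/2$ singular values of size at least $\frac34$, and

$$\operatorname{tr}(D_{{\rm fw},u}HD_{{\rm bw},s}H)\ge\frac{\iota^2}4\|\Pi_VH\Pi_{V'}\|_F^2\ge c\,\iota^2M .$$

Combining this with (6) and (8) gives, for $t_0\le u\le t$,

$$F_u\ge\sigma^2+\kappa\sum_{t_0\le s<u}h_sF_s,\qquad \kappa=c\,q_{\rm fw}q_{\rm bw}\,\iota^2M .$$

By induction, $F_t\ge\sigma^2\prod_{t_0\le s<t}(1+\kappa h_s)$. Here $\kappa h_s\le C/M\le1$, so $1+\kappa h_s\ge e^{\kappa h_s/2}$. By Cauchy–Schwarz, $\sum_{t_0\le s<t}h_s\ge1/(64g_k^2N)$. Hence

$$F_t\ge\sigma^2\exp\big(c\,\kappa k^{2a}/N\big)\qquad\text{for every late }t. \tag{9}$$

*Step 3: the noise reaches the output.* We have

$$G\Omega_t(G)^2\succeq g_{2k}\,\Omega_t(g_k)^2\,\Pi_{(k,2k]}.$$

Insert (8), (9), Proposition 9(b) and Lemma 11 into (7). Since $\iota\ge c(r\ell)^{1-a}/M$, the result is

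$$\mathcal R\,k^{b-1}\ \ge\ c\,\ell^{1-a}\,\frac{\varepsilon_{\rm bw}k^{a+b}}f\,\exp\Big(c\,\ell^{2-2a}\,\frac{\varepsilon_{\rm fw}\varepsilon_{\rm bw}k^{2a}}f\Big).$$

If $k_*$ is the third entry of (3), the right side is at least $c\,\ell^{1-a+2(a+b)}$. If it is the fourth, then $\varepsilon_{\rm bw}/f\ge k_*^{-2a}\ge M^{-2a}$, and the right side is at least $c\,\ell^{1-a}M^{-2a}\exp(c\,\ell^{2a+2})$. Both bounds tend to infinity, a contradiction. ∎

### B.5 The upper bounds

We first bound the rounding error of deflation and then analyze SGD.

**The error of deflation.** Take $n=\min\{\lfloor P/M\rfloor,\lfloor M/\ell^2\rfloor\}$, so that $n+1\ge r/(2\ell^2)$. The remainder $e=z-UU^\top z$ has covariance

$$G'=(I-UU^\top)G(I-UU^\top).$$

The stored features are distributed as $G^{1/2}$ times a standard Gaussian matrix. Theorem 10.5 of Halko et al. (2011), applied to $G^{1/2}$, states that for $2\le j\le n-2$,

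$$\mathbb E\big[(\operatorname{tr}G')^{1/2}\mid S\big]\le\Big(1+\frac j{n-j-1}\Big)^{1/2}\Big(\sum_{i>j}g_i\Big)^{1/2}.$$

Take $j=\lfloor n/2\rfloor$, or use $\operatorname{tr}G'\le\operatorname{tr}G\le C$ if $n<4$. By Markov's inequality, $\operatorname{tr}G'\le\ell(n+1)^{1-a}$ with probability $1-o(1)$.

The law of $G'$ is rotation invariant, so its eigenbasis may be taken to be Haar distributed. With probability $1-o(1)$, all squared entries of a Haar matrix are at most $C\ell/M$. Hence

$$\max_iG'_{ii}\le\frac{C\ell}M\operatorname{tr}G'\le\zeta^2,\qquad \zeta^2:=\frac{\ell^Cr^{1-a}}M .$$

Given $z$, the error of (2) has covariance at most $4^{-p}\|e\|_\infty^2I$. Gaussian tail bounds give $\mathbb E\|e\|_\infty^4\le C\ell^2\zeta^4$. So each copy, $\bullet\in\{{\rm fw},{\rm bw}\}$, satisfies

$$\operatorname{Cov}(z^\bullet\mid z)\preceq\iota_\bullet X(z)I,\qquad \mathbb EX(z)^2\le1,\qquad \iota_\bullet=\ell^C\varepsilon_\bullet/M, \tag{10}$$

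for a nonnegative scalar function $X$.

**The codebook version.** We may assume that $p\le\lceil a\log_2M\rceil$, because further bits do not change (3). Put $\varrho=\max\{\|U^\top z\|,\|e\|_\infty/\zeta\}$. Apply stochastic rounding on uniform grids in $[-1,1]$ as follows:

- round each entry of $e/(\varrho\zeta)$ to a grid of $2^{p-1}$ points, giving $\hat e$;
- if $n\ge1$, round each entry of $U^\top z/\varrho$ to a grid of $2^{\lfloor M/n\rfloor}$ points, giving $\hat u$.

Then $z^{\rm bw}=\varrho(U\hat u+\zeta\hat e)$ is unbiased. There are at most $2^{pM}$ codewords $U\hat u+\zeta\hat e$, and each is affine in the $nM$ entries of $U$.

The error covariance is at most

$$C\varrho^2\big(4^{-\ell^2}+4^{-p}\zeta^2\big)I\preceq C\varrho^24^{-p}\zeta^2I,$$

and $\mathbb E\varrho^4\le C\ell^2$. Thus (10) holds again, with $\varepsilon_{\rm bw}=\varepsilon$ and $\varepsilon_{\rm fw}=0$.

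**Proof of Theorems 1(ii) and 2(ii).** Let $k=\lfloor k_*/\ell^{C'}\rfloor$, with $C'$ a large constant. If $k=0$, step size zero suffices, since $\mathcal E(0)\le\ell$.

Otherwise put $\tau=k^a$ and $\eta=\tau/N$, and output the average of $v_1,\dots,v_N$. For large $C'$, definition (3) gives

$$\eta\le\frac1\ell,\qquad \iota_{\rm fw}k\le1,\qquad \iota_{\rm bw}k\le1,\qquad \iota_{\rm bw}k^{a+b}\le N,\qquad \frac{M\iota_{\rm fw}\iota_{\rm bw}k^{2a}}N\le\frac1\ell . \tag{11}$$

In particular, $\eta\le1/g_1$.

*The mean.* The means $\mu_t=\mathbb Ev_t$ follow gradient descent on the convex, $g_1$-smooth function $\mathcal E$. Hence $\mathcal E(\mu_t)\le\mathcal E(0)\le\ell$ and, for every $u$,

$$2\eta\big(\mathcal E(\mu_{t+1})-\mathcal E(u)\big)\le\|\mu_t-u\|^2-\|\mu_{t+1}-u\|^2 .$$

Sum this inequality, with $u$ from Lemma 5(c), and use $\mathcal E\ge0$ and convexity. We obtain

$$\|\mu_t\|^2\le C\ell k^{a-b+1},\qquad \mathcal E(\mathbb Ev_{\rm out})\le C\ell k^{1-b}. \tag{12}$$

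*The feedback.* Given $(x,y,v_t)$, independence of the two copies shows that $\hat g$ has second moment

$$\big(zz^\top+\operatorname{Cov}(z^{\rm bw}\mid z)\big)\big((z^\top v_t-y)^2+v_t^\top\operatorname{Cov}(z^{\rm fw}\mid z)v_t\big).$$

By (10), Cauchy–Schwarz and Gaussian fourth moments,

$$\Gamma_t\preceq3W(G+\iota_{\rm bw}I),\qquad W:=\max_{t\le N}\big(\sigma^2+2\mathbb E\,\mathcal E(v_t)+\iota_{\rm fw}\mathbb E\|v_t\|^2\big)<\infty .$$

Let $\Psi=\sum_j\min(\tau,1/g_j)\,\phi_j\phi_j^\top$. Lemma 5(a) gives

$$\operatorname{tr}(G^2\Psi)\le C,\qquad \operatorname{tr}(G\Psi)\le Ck,\qquad \operatorname{tr}\Psi\le M\tau .$$

By (6), $\operatorname{Cov}(v_t)\preceq3W\eta\,(G+\iota_{\rm bw}I)\Psi$. With (11), this yields

$$\operatorname{tr}\big((G+\iota_{\rm fw}I)\operatorname{Cov}(v_t)\big)\le CW\eta\,\big(1+\iota_{\rm fw}k+\iota_{\rm bw}k+\iota_{\rm fw}\iota_{\rm bw}M\tau\big)\le CW/\ell .$$

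Adding the contribution of the mean gives $W\le C\ell(1+\iota_{\rm fw}k^{a-b+1})+CW/\ell$. For large $M$, the last term can be absorbed into the left side.

*The output.* For the uniform average, $\eta\,\Omega_t(G)\preceq\Psi/N$. Since $G\Psi\preceq I$ and $\Psi\preceq\tau I$, the last term of (7) is at most

$$\frac{CW}N\operatorname{tr}\big(G\Psi^2(G+\iota_{\rm bw}I)\big)\le\frac{C\ell}N\big(1+\iota_{\rm fw}k^{a-b+1}\big)\big(k+\iota_{\rm bw}k^{a+1}\big).$$

By (11), $b<a$ and $k\le M$, each of the four terms in this product is at most $C\ell k^{1-b}$. Together with (12), this gives

$$\mathcal R\le C\ell k^{1-b}\le\ell^Ck_*^{1-b}.$$

∎

## C Proof for Section 4

**Proof of Corollary 4.** Let $M=f^{\xi+o(1)}$. The effective variances are $\varepsilon_\bullet=M^{-\beta_\bullet+o(1)}$.

(i) By Theorem 1, the best risk is $f^{-(b-1)s+o(1)}$, where

$$s=\min\Big\{\xi,\ \ \frac{1-\xi}a,\ \ \frac{1+\xi\beta_{\rm bw}}{a+b},\ \ \frac{1+\xi(\beta_{\rm fw}+\beta_{\rm bw})}{2a}\Big\}.$$

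Every entry except the second is nondecreasing in $\xi$. So a value $s$ can be reached if and only if it can be reached at $\xi=1-as$. At that point, the other three conditions read

$$\xi\ge s,\qquad \xi(1+\beta_{\rm bw})\ge bs,\qquad \xi(1+\beta_{\rm fw}+\beta_{\rm bw})\ge as .$$

Together they say that $1-as\ge\mu s$. The largest value is therefore $s=1/(a+\mu)$.

(ii) If $\beta_{\rm bw}\ge b-1$, apply Theorem 2(ii) with $N=\lceil M^a\rceil$.

For the converse, Theorem 2(i) bounds the compute exponent by $b-1$ times

$$\max_{0\le\xi\le1}\ \min\Big\{\xi,\ \ \frac{1-\xi}a,\ \ \frac{1+\xi(a-1+\beta_{\rm bw})}{2a+b-1}\Big\}.$$

The minimum of the first two entries is at most $1/(a+1)$, with equality only at $\xi=1/(a+1)$. At that point, the third entry is at least $1/(a+1)$ if and only if $\beta_{\rm bw}\ge b-1$. The maximum is attained by continuity, so it is strictly smaller than $1/(a+1)$ when $\beta_{\rm bw}<b-1$. ∎
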